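\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,array}
\spnewtheorem{reductionrule}{Reduction Rule}{\bfseries}{\itshape}
\newcommand{\GG}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\VV}{\mathcal V}
\newcommand{\EE}{\mathcal E}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}

\begin{document}

\title{On Binary Networked Public Goods Games with Altruism on Trees: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{BNPG Games with Altruism on Trees}
\institute{}
\maketitle

\begin{abstract}
In a Binary Networked Public Goods (BNPG) game with altruism, each player chooses whether to pay for a good shared with her neighbours, and she values the benefit to some of them as well as her own. Maiti and Dey proved that the existence of a Pure Strategy Nash Equilibrium (PSNE) can be decided in polynomial time when the input network is a tree. Their proof sets up two kinds of integer programs and solves each by a greedy algorithm justified by an exchange argument. We prove the same theorem with two elementary rules: merge a leaf into its neighbour, and keep the smaller of two numbers. The proof needs no optimization subroutine and no case analysis, and it extends in a few lines to bounded circuit rank. We also show that, with asymmetric altruism and numbers written in binary, the problem is \NP-complete on networks of treewidth two.
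\end{abstract}

\section{Introduction}

The players of a binary networked public goods (BNPG) game are the vertices of an undirected graph, called the input network. Each player either invests, at a private cost, or abstains. Her benefit depends on the number of investors among herself and her neighbours. Vaccination is the standard example. Yu, Kempe and Vorobeychik~\cite{YKV} added altruism to this model: a second network specifies the neighbours whose benefits a player counts towards her own utility.

We study the problem of deciding whether such a game has a Pure Strategy Nash Equilibrium (PSNE). On general networks it is \NP-complete, even for selfish players~\cite{YZBV}. The main algorithmic theorem of Maiti and Dey~\cite[Theorem~1]{MD} says that it is polynomial-time solvable on trees, with arbitrary degrees, heterogeneous players and asymmetric altruism. Two features make this nontrivial. A player's best response depends on players at distance two, and her incentive to deviate is a sum that can take exponentially many values.

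\subsection{Contribution}

We give a short, self-contained proof of this theorem in full generality [Theorem~\ref{thm:tree}]. Table~\ref{tab} compares it with the original proof.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|m{2.1cm}|m{5.3cm}|m{3.9cm}|}
\hline
Step & Proof in \cite{MD} & This paper\\
\hline
Combining neighbours & Divide the children into three classes and form an integer program & Add vectors, one leaf at a time\\
\hline
Optimizing & Sorting, a greedy algorithm and an exchange argument & Keep the smaller of two numbers\\
\hline
Strategies & Maximization for investors, minimization for the others & One formula\\
\hline
Vertices & Leaves, internal vertices, and a root with a dummy parent & One deletion rule, no root\\
\hline
\end{tabular}
\smallskip
\caption{Ingredients of the two proofs for trees.}\label{tab}
\end{table}

As in \cite{MD}, we label a player with her strategy and the number of investors around her. The tables of \cite{MD} record only whether a pair of adjacent labels is feasible. All children of a vertex are then handled at once, which leads to the integer programs. We instead pass to a slightly more general problem that is closed under deleting a single leaf. In it, a player carries the part of her gain from deviating that is due to her deleted neighbours. This number occurs in just one inequality, so only its least value matters.

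The other PSNE results of \cite{MD} also take a few lines each. They concern prescribed strategies and counts [Corollary~\ref{cor}], bounded circuit rank [Theorem~\ref{thm:rank}] and complete graphs [Theorem~\ref{thm:clique}]. For complete graphs we only condense the known argument.

The case of bounded treewidth was left open in \cite{MD}. We show that it is \NP-complete at treewidth two, for asymmetric altruism and numbers written in binary [Theorem~\ref{thm:hard}]. So, unless $\mathsf P=\NP$, the theorem for trees is not a special case of one for bounded treewidth.

\subsection{Related Work}

Computing equilibria from the leaves of a tree inwards goes back to Kearns, Littman and Singh~\cite{KLS}. Without altruism, Yu et al.~\cite{YZBV} treated BNPG games on trees and complete graphs, and Maiti and Dey~\cite{MDparam} and Yang and Wang~\cite{YW} treated bounded treewidth. Li et al.~\cite{Li} studied BNPG games under several prosocial behaviours, including altruism. We did not have access to their proofs, so our comparison is with \cite{MD} only.

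Our algorithm is a form of dynamic programming, and its tools are classical. Deleting leaves is variable elimination, as used in constraint satisfaction~\cite{Dechter}. Removing dominated entries from a list of partial sums is the knapsack technique of Nemhauser and Ullmann~\cite{NU}. Ortiz and Irfan~\cite{OI} accumulate discretized payoffs one child at a time to approximate mixed equilibria of tree polymatrix games. What we add is a formulation of the altruistic game for which these tools alone give an exact algorithm.

\section{Preliminaries}

Let $\GG=(\VV,\EE)$ be the input network and $n=|\VV|$. We write $u\sim v$ for adjacency, $d_v$ for the degree of $v$ in $\GG$, and $[m]$ for $\{1,\ldots,m\}$. The altruistic network $\HH$ is a directed graph on $\VV$ in which the set $N_v$ of out-neighbours of $v$ consists of neighbours of $v$ in $\GG$. This is \emph{asymmetric} altruism. \emph{Symmetric} altruism is the special case in which $u\in N_v$ implies $v\in N_u$.

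A strategy profile is a vector $\mathbf x\in\{0,1\}^{\VV}$, where $x_v=1$ means that $v$ invests. The \emph{count} of $v$ is $s_v=x_v+\sum_{u\sim v}x_u$, and her utility is
\[
U_v(\mathbf x)=g_v(s_v)+a\sum_{u\in N_v}g_u(s_u)-c_vx_v .
\]
Here $g_v$ is a non-negative, non-decreasing externality function and $a,c_v\ge0$. Put $a_{vu}=a$ if $u\in N_v$, and $a_{vu}=0$ otherwise. A profile is a \emph{PSNE} if no player can strictly increase her utility by switching her own strategy.

The input lists $a$, the costs $c_v$ and the values $g_v(0),\ldots,g_v(d_v+1)$ as rationals in binary. No other value of $g_v$ affects a utility. If a formula calls for one, we read it as $0$.

\subsection{Standard Definitions}

\begin{definition}[Circuit Rank]
The circuit rank of a graph is the least number of edges whose deletion leaves a forest.
\end{definition}

About treewidth we need only that the complete bipartite graph $K_{2,m}$ has treewidth two for $m\ge2$.

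\section{Results for Computing Equilibrium}

Maiti and Dey proved the following result in \cite[Theorem~1]{MD}. We prove it directly from the definitions.

\begin{theorem}\label{thm:tree}
Given a BNPG game with asymmetric altruism whose input network is a tree, one can decide in polynomial time whether it has a PSNE.
\end{theorem}

\begin{proof}
When $v$ switches her strategy, her count and those of her neighbours change by $1-2x_v$. With $\delta_u(x,s)=g_u(s+1-2x)-g_u(s)$, her gain from switching is therefore
\begin{equation}\label{eq:gain}
\delta_v(x_v,s_v)-c_v(1-2x_v)+\sum_{u\sim v}a_{vu}\,\delta_u(x_v,s_u).
\end{equation}
A \emph{label} of $v$ is a guess $p=(x,s)$ for her strategy and count, with $x\in\{0,1\}$ and $s-x\in\{0,\ldots,d_v\}$. For such a label, and a label $q=(y,t)$ of a neighbour $u$, define the vectors
\[
b_v(p)=\bigl(x-s,\ \delta_v(x,s)-c_v(1-2x)\bigr),\qquad
w_{vu}(p,q)=\bigl(y,\ a_{vu}\,\delta_u(x,t)\bigr).
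\]
Call a vector \emph{good} if its first coordinate is $0$ and its second is at most $0$. Give each vertex $v$ the list $L_v=\{(p,b_v(p)): p\text{ is a label of }v\}$. A \emph{solution} is a choice of one entry $(p_v,z_v)\in L_v$ for each vertex such that
\begin{equation}\label{eq:sol}
z_v+\sum_{u\sim v}w_{vu}(p_v,p_u)\quad\text{is good for every }v.
\end{equation}
The first coordinates in \eqref{eq:sol} vanish exactly when all guessed counts are correct, and then the second coordinates are the gains \eqref{eq:gain}. Hence solutions correspond exactly to PSNEs.

We now shrink the tree by two rules that preserve whether a solution exists. The functions $w_{vu}$ stay fixed, and \eqref{eq:sol} always refers to the current tree and lists.

\begin{reductionrule}\label{r1}
If $u$ is a leaf with neighbour $v$, delete $u$ and replace $L_v$ by
\[
\bigl\{(p,\ z+w_{vu}(p,q)) \;:\; (p,z)\in L_v,\ (q,z')\in L_u,\ z'+w_{uv}(q,p)\text{ is good}\bigr\}.
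\]
\end{reductionrule}

An old solution using $(p,z)$ at $v$ and $(q,z')$ at $u$ gives a new one using $(p,z+w_{vu}(p,q))$, which is in the new list by \eqref{eq:sol} at $u$. Conversely, every new entry comes from a pair of old entries that satisfies \eqref{eq:sol} at $u$. In both directions the sum \eqref{eq:sol} at $v$ is unchanged. So is the label of $v$, and hence the sum at every other remaining vertex.

\begin{reductionrule}\label{r2}
If two entries of a list differ only in the second coordinate of their vectors, discard the entry in which it is larger.
\end{reductionrule}

A solution using the discarded entry can use the other one instead. No label changes, and a good vector stays good when its second coordinate decreases.

Apply Rule~\ref{r1} until one vertex remains, applying Rule~\ref{r2} exhaustively after each deletion. The game has a PSNE if and only if the last list contains an entry with a good vector.

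Every vector stored with label $p=(x,s)$ in $L_v$ is $b_v(p)$ plus at most $d_v$ vectors of the form $w_{vu}(p,q)$. So it has polynomial bit length, and its first coordinate lies in $x-s+\{0,\ldots,d_v\}$. As $v$ has $2(d_v+1)$ labels, Rule~\ref{r2} leaves at most $2(d_v+1)^2\le2n^2$ entries in $L_v$. Each of the $n-1$ deletions thus examines at most $4n^4$ pairs of entries, and the algorithm runs in polynomial time. \qed
\end{proof}

\begin{remark}
Recording the pair from which each entry arose lets us output a PSNE when one exists. The algorithm can be run with $O(nd_{\max}^2)$ arithmetic operations and comparisons, where $d_{\max}\ge1$ is the maximum degree. Indeed, an entry of $L_u$ can pass the test in Rule~\ref{r1} only if the first coordinate of its vector is $0$ or $-1$, and there are at most $4(d_u+1)$ such entries. If lists are arrays indexed by label and first coordinate, Rule~\ref{r2} costs one comparison per new entry. Deleting $u$ then costs $O((d_u+1)d_{\max}^2)$, and $\sum_u(d_u+1)<3n$.
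\end{remark}

The constrained version \cite[Corollary~1]{MD} follows at once.

\begin{corollary}\label{cor}
Theorem~\ref{thm:tree} remains true if each player $v$ in a given set is required to play a given strategy $x'_v$ and to have a given number $n'_v$ of investing neighbours.
\end{corollary}

\begin{proof}
From the initial list of each such player, remove all entries whose label is not $(x'_v,x'_v+n'_v)$. \qed
\end{proof}

In \cite[Theorem~2]{MD}, bounded circuit rank is handled by guessing strategies and counts at the ends of the surplus edges and building a modified game on a tree. We make the same guess, but need no modified game.

\begin{theorem}\label{thm:rank}
For every fixed $r$, one can decide in polynomial time whether a BNPG game with asymmetric altruism on a network of circuit rank $r$ has a PSNE.
\end{theorem}

\begin{proof}
The correspondence between PSNEs and solutions of \eqref{eq:sol} holds on every graph. Take the $r$ edges outside a maximal spanning forest, and try each of the at most $(2n)^{2r}$ ways to label their endpoints. Keep only the corresponding entry in the list of each endpoint. Delete each of these edges $\{u,v\}$, adding $w_{vu}(p_v,p_u)$ to the vector stored at $v$ and $w_{uv}(p_u,p_v)$ to the one stored at $u$. No sum in \eqref{eq:sol} changes. Now apply the two rules to each tree of the forest. The size bounds still hold, since each original edge at $v$ contributes at most one term to a vector in $L_v$. A PSNE exists if and only if, for some guess, every tree has a solution. \qed
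\end{proof}

For completeness we include \cite[Theorem~3]{MD}. The idea of fixing the number of investors is from \cite{YZBV,MDparam,MD}.

\begin{theorem}\label{thm:clique}
One can decide in polynomial time whether a BNPG game with asymmetric altruism on a complete graph has a PSNE.
\end{theorem}

\begin{proof}
Try each number $k\in\{0,\ldots,n\}$ of investors. All counts then equal $k$. Let $X_v$ be the set of strategies $x_v\in\{0,1\}$ for which \eqref{eq:gain}, with all counts set to $k$, is at most $0$. We need a choice of $x_v\in X_v$ with $\sum_vx_v=k$. It exists if and only if every $X_v$ is non-empty and $\sum_v\min X_v\le k\le\sum_v\max X_v$. \qed
\end{proof}

Without altruism, the problem is polynomial-time solvable for bounded treewidth~\cite{MDparam,YW}. Our Rule~\ref{r2} relies on each stored number being constrained from one side only. At treewidth two, a pair of altruists can constrain the same sum from opposite sides.

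\begin{theorem}\label{thm:hard}
With numbers written in binary, deciding whether a BNPG game with asymmetric altruism has a PSNE is \NP-complete on the input networks $K_{2,m}$, and hence on networks of treewidth two.
\end{theorem}

\begin{proof}
A profile can be checked using \eqref{eq:gain}, so the problem is in \NP. We reduce from the \NP-complete problem \textsc{Subset Sum}~\cite{GJ}: given positive integers $\beta_1,\ldots,\beta_m$ with sum $W$ and an integer $T$ with $0<T<W$, decide whether $\beta(S):=\sum_{i\in S}\beta_i$ equals $T$ for some $S\subseteq[m]$.

Join two players $A$ and $B$ to each of the players $1,\ldots,m$. Let $a=1$, $N_A=N_B=[m]$, and $N_i=\emptyset$ for $i\in[m]$. Every externality function vanishes at $0$. The increments $\Delta g(j)=g(j+1)-g(j)$ and the costs are as follows, where $\mathbf 1[\cdot]$ is the indicator of a condition:
\begin{align*}
\Delta g_i(j)&=j\beta_i, & c_i&=\beta_i,\\
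\Delta g_A(j)&=2W\cdot\mathbf 1[j<m], & c_A&=2W+T,\\
\Delta g_B(j)&=2W\cdot\mathbf 1[j=0], & c_B&=W+T.
\end{align*}
Given a profile, let $S=\{i\in[m]:x_i=1\}$. Let $M_v$ be the utility of $v$ when investing minus her utility when abstaining, with the other strategies fixed. Then
\begin{align*}
M_i&=(x_A+x_B-1)\beta_i,\\
M_A&=\beta(S)-T+Wx_B-2W\cdot\mathbf 1[S=[m]],\\
M_B&=\beta(S)-T-W(1-x_A)+2W\cdot\mathbf 1[S=\emptyset].
\end{align*}
The profile is a PSNE if and only if $M_v\ge0$ for all investors and $M_v\le0$ for all other players. If $\beta(S)=T$, then $S\ne\emptyset,[m]$, and taking $x_A=1$ and $x_B=0$ makes every $M_v$ zero. So a PSNE exists.

Conversely, consider a PSNE. If $S=\emptyset$, then $M_B>0$, so $x_B=1$. Hence $M_A>0$ and $x_A=1$, which gives $M_i>0$, a contradiction. If $S=[m]$, then $M_A<0$, so $x_A=0$. Hence $M_B<0$ and $x_B=0$, which gives $M_i<0$, again a contradiction. Thus both strategies occur in $[m]$, and this forces $x_A+x_B=1$. Since $x_B=1$ would give $M_A>0$ and so $x_A=1$, we have $x_A=1$ and $x_B=0$. Now $0\le M_A=\beta(S)-T=M_B\le0$, so $\beta(S)=T$. \qed
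\end{proof}

\section{Conclusion and Future Work}

Two reduction rules suffice to decide whether a BNPG game with altruism on a tree has a PSNE, and with one round of guessing they cover bounded circuit rank. For asymmetric altruism, hardness begins at treewidth two. Our reduction uses both one-way altruism and large numbers. It does not address symmetric altruism on networks of bounded treewidth, which is a natural next question.

\begin{thebibliography}{99}

\bibitem{Dechter}
Dechter, R.: Bucket elimination: A unifying framework for reasoning. Artificial Intelligence \textbf{113}, 41--85 (1999)

\bibitem{GJ}
Garey, M.R., Johnson, D.S.: Computers and Intractability: A Guide to the Theory of NP-Completeness. W.H. Freeman (1979)

\bibitem{KLS}
Kearns, M., Littman, M.L., Singh, S.: Graphical models for game theory. In: UAI (2001). arXiv:1301.2281

\bibitem{Li}
Li, J., Deng, X., Cheng, Y., Pan, Y., Xia, X., Yang, Z., Xie, J.: Altruism, collectivism and egalitarianism: On a variety of prosocial behaviors in binary networked public goods games. In: AAMAS (2023)

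\bibitem{MD}
Maiti, A., Dey, P.: On binary networked public goods game with altruism. arXiv:2205.00442 (2022)

\bibitem{MDparam}
Maiti, A., Dey, P.: On parameterized complexity of binary networked public goods game. In: AAMAS (2022). arXiv:2012.01880

\bibitem{NU}
Nemhauser, G.L., Ullmann, Z.: Discrete dynamic programming and capital allocation. Management Science \textbf{15}(9), 494--505 (1969)

\bibitem{OI}
Ortiz, L.E., Irfan, M.T.: FPTAS for mixed-strategy Nash equilibria in tree graphical games and their generalizations. arXiv:1602.05237 (2016)

\bibitem{YW}
Yang, Y., Wang, J.: A refined study of the complexity of binary networked public goods games. arXiv:2012.02916 (2020)

\bibitem{YKV}
Yu, S., Kempe, D., Vorobeychik, Y.: Altruism design in networked public goods games. In: IJCAI (2021). arXiv:2105.00505

\bibitem{YZBV}
Yu, S., Zhou, K., Brantingham, P.J., Vorobeychik, Y.: Computing equilibria in binary networked public goods games. In: AAAI (2020). arXiv:1911.05788

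\end{thebibliography}

\end{document}
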